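# Learning Gaussian Graphical Models via Reduction to Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for graphical model selection are often carried from the Ising model to the Gaussian model by reworking their analysis. We ask whether the samples can be carried across instead, by someone who does not know the graph. We give a coordinate-wise map that turns one sample of an unknown Gaussian model into one sample of an Ising model on a blow-up of the same graph, up to total variation error $\delta$. The Ising model has width at most $1+\epsilon$, however large the width of the Gaussian model is, and uses a number of spins per node that is polylogarithmic in $p/\delta$. Hence, any Ising learner that works slightly beyond the Dobrushin threshold learns Gaussian models as a black box. We show that width $1$ would require polynomially many spins per node, and that our number of spins interacting across nodes has the optimal order in $p$ and $\delta$. We also show that there is no such conversion from Ising models to Gaussian models.

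## 1 Introduction

A graphical model records the conditional independences of a random vector in a graph, and *graphical model selection* is the task of finding that graph from samples. The Ising and Gaussian models are the standard discrete and continuous examples, and each has its own collection of algorithms.

Chaturvedi and Scarlett [2020] moved one of these algorithms, the multiplicative weights method of Klivans and Meka [2017], from the first model to the second. They modified each step of the analysis, and obtained a sample complexity that is polynomial in the $\ell_1$-width of the model. For Ising models, the dependence on the width is necessarily exponential [Santhanam and Wainwright, 2012].

In this paper, we ask whether such adaptations are instances of a reduction. Can Gaussian samples be rewritten so that an *unmodified* Ising learner recovers the graph, at a cost that is still polynomial in the width? Can the same be done in the other direction? The answers are yes (Theorem 4) and no (Theorem 7).

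### 1.1 Related Work

**Learning graphical models.** Ising models of bounded width can be learned efficiently from a number of samples logarithmic in the dimension [Bresler, 2015; Vuffray et al., 2016; Klivans and Meka, 2017]. Gaussian guarantees are known under norm assumptions [Cai et al., 2016; Chaturvedi and Scarlett, 2020], under walk-summability [Kelner et al., 2020], and for general sparse models by exhaustive search [Misra et al., 2020]. We are not aware of an earlier reduction between the two problems.

Loh and Wainwright [2013] showed that the inverse covariance matrix of an Ising model need not respect its graph. Theorem 7 extends this obstruction to arbitrary node-wise transformations of any number of samples.

**Simulating continuous variables by spins.** Simon and Griffiths [1973] represent a continuous variable by a normalized sum of $N$ spins. In the Gaussian case, this gives couplings of order $1/N$ and an error per node of order at least $1/N$. A generic learner needs at least $N^2$ samples to detect such couplings, by which point the accumulated error is large.

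Binary expansions, including bounded-coefficient variants [Karimi and Ronagh, 2019], are common in optimization. A plain binary expansion is very accurate, but it gives an Ising model whose width grows like $\log p$, so the resulting sample bounds are polynomial in $p$. The universal spin models of De las Cuevas and Cubitt [2016] also gain accuracy by strengthening couplings. We need bounded width, exponentially small error, and detectable couplings at the same time.

**Gadgets and average-case reductions.** Storing a bit in the phase of a low-temperature system is a standard device in hardness of sampling [Sly, 2010]. Galanis et al. [2024] use slightly supercritical mean-field gadgets, and we borrow this building block. Risteski and Vuong [2026] map dense Ising models to bounded-width ones while preserving the hardness of learning to sample.

Parameter-free maps between Bernoulli and Gaussian observations appear in [Ma and Wu, 2015; Brennan et al., 2018]. There the observations are independent given the signal, whereas here the dependence is what must be preserved.

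### 1.2 Contributions

Our main result is the conversion from Gaussian to Ising samples (Theorem 4), which yields a black-box reduction (Corollary 5). Its main ingredient is an Ising model of width $1+\epsilon$ in which a sum of many equally weighted spins is *uniformly* distributed over a long interval, up to exponentially small error.

Theorem 6 shows that the threshold $1$ on the width is sharp, and gives a matching lower bound on the number of spins that interact across nodes. Theorem 7 rules out the reverse conversion.

## 2 Problem Statement

Let $X\sim\mathcal N(0,\Sigma)$ take values in $\mathbb R^p$, let $\Theta=\Sigma^{-1}=[\theta_{ij}]$, and let $G$ be the graph of the non-zero off-diagonal entries of $\Theta$. Distances between laws are in total variation, and $c,C$ denote positive absolute constants.

**Definitions and assumptions.** We use the parameters of Chaturvedi and Scarlett [2020], namely known bounds

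$$\frac{|\theta_{ij}|}{\sqrt{\theta_{ii}\theta_{jj}}}\ge\kappa\ \text{ on edges},\qquad \sum_{j\ne i}\frac{|\theta_{ij}|}{\theta_{ii}}\le\lambda,\qquad \theta_{ii}\le\theta_{\max},\qquad \Sigma_{ii}\le\nu_{\max}.$$

Set $\chi=(1+\lambda)\nu_{\max}\theta_{\max}$. After dividing $X$ by $\sqrt{\nu_{\max}}$, we have

$$\Sigma_{ii}\le1,\qquad \sum_j|\theta_{ij}|\le\chi\qquad\text{for all } i. \tag{1}$$

We write $\mathcal C_p(\chi)$ for the class of models satisfying (1). In this class $\theta_{ii}\ge1/\Sigma_{ii}\ge1$, so $\chi\ge1$, and $|\theta_{ij}|\ge\kappa$ on edges.

An *Ising model* is a law on $\pm1$ spins proportional to $\exp(\sum_{a<b}J_{ab}\sigma_a\sigma_b+\sum_a h_a\sigma_a)$. Its *width* is $\max_a(|h_a|+\sum_b|J_{ab}|)$. Width below $1$ implies Dobrushin's uniqueness condition.

Suppose that the spins are divided into $p$ *blocks* of size $N$, one per node. The model *lies over* $G$ if distinct blocks are coupled only when their nodes are adjacent in $G$. A *port* is a spin that is coupled to some spin in another block.

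A *converter* is a random map from $\mathbb R$ to $\{\pm1\}^N$, applied independently to each coordinate of $X$. It may depend on the known bounds and the target accuracy, but not on $\Theta$. We seek a converter whose output is close to an Ising model lying over $G$.

## 3 Overview of the Algorithm

Suppose that $\mu$ is an Ising model on one block, under which a linear function $S$ of the spins is uniform on a fine grid. Consider

$$Q_\Theta(\sigma_1,\dots,\sigma_p)\ \propto\ \prod_{i=1}^p\mu(\sigma_i)\cdot\exp\Big(-\frac12\sum_{i,j}\theta_{ij}S(\sigma_i)S(\sigma_j)\Big). \tag{2}$$

This is an Ising model lying over $G$, and the values $S(\sigma_i)$ follow a discretized $\mathcal N(0,\Sigma)$. Given these values, the blocks are independent with laws that do not involve $\Theta$, so they can be sampled without knowing the model.

For (2) to have small width, every coefficient of $S$ must be small. Such a sum of weakly dependent spins would be bell-shaped rather than uniform, so we use phase coexistence to flatten it.

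Fix $\epsilon\in(0,1]$ and $\delta\in(0,\frac12]$, and let $\ell=\log\frac{p\chi}{\epsilon\delta}$. Let $K=\lceil C\ell\rceil$ for a sufficiently large $C$, and let $n$ be the smallest power of two with $n\ge2^{15}\chi K/\epsilon$. Define

$$r=\lceil2/\sqrt\epsilon\,\rceil,\quad \beta=r\operatorname{artanh}(1/r),\quad \Gamma=2Kr^2,\quad W=1200K^2r^6,\quad \alpha=(2\chi n)^{-1/2}.$$

The model $\mu$ is built as follows.

- A *cell* consists of $W$ spins and carries the factor $e^{\beta Wy^2/2}$, where $y$ is their average. A *link* between cells with averages $y,y'$ carries the factor $e^{\Gamma yy'}$.
- A *comb of size $j$* has a *spine*, which is a path of $j$ linked cells. From each spine cell hangs a *tooth*, which is a path of $K$ further linked cells. The last cell of each tooth is attached to one *read-out spin* $\tau$ by the factor $e^{\tau y/2}$.
- The model $\mu$ consists of independent combs of sizes $1,2,4,\dots,n/2$, together with $K$ independent uniform spins $\zeta_1,\dots,\zeta_K$.

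There are $n-1$ read-out spins, and we set

$$S=\alpha\Big(\sum_{t=1}^{n-1}\tau_t+\sum_{j=1}^K2^{-j}\zeta_j\Big). \tag{3}$$

Thus $S$ lies in the grid $\Lambda=\Delta(\mathbb Z+\frac12)$, where $\Delta=2^{1-K}\alpha$. The value of $S$ determines both $\zeta$ and the number $A$ of positive read-out spins. Let $R=2\sqrt K$.

> **Algorithm 1** (the converter).
> **Data:** One coordinate $x\in\mathbb R$.
> 1. Let $s$ be the point of $\Lambda\cap[-R,R]$ nearest to $x$.
> 2. Return a sample from $\mu(\,\cdot\mid S=s)$.

## 4 Analysis and Sample Complexity

We first show that $S$ is almost uniform, then bound the conversion error, and finally compute the width.

### 4.1 Preliminary Results

All the cells of a comb share a sign with high probability. Each tooth passes this sign to its read-out spin, while forgetting the fluctuations of the spine.

**Lemma 1.** *There is a number $u\in[\sqrt\epsilon/15,\,3/8]$ such that the joint law of the read-out spins under $\mu$ is within $5n2^{-K}$ of the following law. Each comb draws an independent uniform sign. Given the signs, the read-out spins are independent, each with mean $u$ times the sign of its comb.*

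*Proof.* We combine a large deviation bound for the cells with a contraction along the teeth; see Appendix A. ∎

The read-out spins are very noisy copies of the signs. The next lemma shows that this noise does not spoil uniformity.

**Lemma 2.** *Let $\omega(s)=un2^K\mu(S=s)$ and $\xi=3n^22^{-K}$. Then $\omega(s)\le1+\xi$ for all $s\in\Lambda$, and $\omega(s)\ge1-\xi$ for all $s\in\Lambda\cap[-R,R]$.*

*Proof.* Under the idealized law of Lemma 1, the total size of the positive combs is uniform on $\{0,\dots,n-1\}$. Writing $P_\pm(z)=\frac{1\mp u}2+\frac{1\pm u}2z$, we obtain

$$\mathbb E[z^A]=\frac1n\sum_{j=0}^{n-1}P_+^jP_-^{n-1-j}=\frac{P_+^n-P_-^n}{un(z-1)}.$$

Let $B_\pm\sim\mathrm{Bin}(n,\frac{1\pm u}2)$. Since $(P_\pm^n-1)/(z-1)=\sum_{a\ge0}\mathbb P(B_\pm>a)z^a$, it follows that

$$un\,\mathbb P(A=a)=\mathbb P(B_+>a)-\mathbb P(B_->a). \tag{4}$$

The right-hand side is at most $1$. By Hoeffding's inequality, it is at least $1-2e^{-u^2n/8}$ when $|2a-n|\le un/2$.

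Our choice of $n$ gives $u^2n\ge128\chi K$, and hence $R\le\alpha un/4$. If $|s|\le R$, the corresponding value $a$ therefore satisfies $|2a-n|\le|s|/\alpha+2\le un/2$.

Finally, $\omega(s)=un\,\mu(A=a)$ differs from (4) by at most $2n^22^{-K}$, by Lemma 1. Since $2e^{-u^2n/8}\le2e^{-16K}\le n^22^{-K}$, the result follows. ∎

### 4.2 Bounding the Conversion Error

**Lemma 3.** *For every $\Theta\in\mathcal C_p(\chi)$, the output of Algorithm 1 on the coordinates of $X$ is within $\delta$ of $Q_\Theta$. Moreover, $\max_i|S(\sigma_i)-X_i|\le\delta$ with probability at least $1-\delta$.*

*Proof.* Set $\rho=p(2\xi+\chi R\Delta)$. Since $n=O(\chi K/\epsilon)$, taking the constant in $K$ large enough ensures that

$$2\rho+2pe^{-K}\le\delta. \tag{5}$$

In particular $\Delta\le\delta$ and $\xi\le\frac12$, so the conditioning in Algorithm 1 is well defined.

Let $\varphi$ be the density of $X$, let $[X]$ be the point of $\Lambda^p$ nearest to $X$, and let $\mathcal B=(\Lambda\cap[-R,R])^p$. The Gaussian tail bound gives $\mathbb P([X]\notin\mathcal B)\le2pe^{-K}$, which proves the second claim.

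For $U$ uniform on $[-\Delta/2,\Delta/2]^p$, we have

$$\mathbb P([X]=s)=\Delta^p\varphi(s)\,\mathbb E\big[e^{-s^\top\Theta U-U^\top\Theta U/2}\big].$$

By Jensen's inequality and (1), the expectation is at least $e^{-p\chi\Delta^2/8}\ge e^{-p\chi R\Delta}$ for every $s$. For $s\in\mathcal B$, it is at most $e^{p\chi R\Delta}$.

Under $Q_\Theta$, the law of $(S(\sigma_i))_i$ is proportional to $q(s)=\Delta^p\varphi(s)\prod_i\omega(s_i)$. By Lemma 2,

$$q(s)\le e^{\rho}\,\mathbb P([X]=s)\ \text{ on }\Lambda^p,\qquad q(s)\ge e^{-\rho}\,\mathbb P([X]=s)\ \text{ on }\mathcal B.$$

The first bound shows that the normalizing constant of $q$ is at most $e^\rho$. Given a value $s\in\mathcal B$, both $Q_\Theta$ and the algorithm draw the blocks from $\prod_i\mu(\cdot\mid S=s_i)$. Hence, for every $\sigma$,

$$Q_\Theta(\sigma)\ge e^{-2\rho}\,\mathbb P(\text{output}=\sigma,\ [X]\in\mathcal B).$$

The distance is therefore at most $2\rho+\mathbb P([X]\notin\mathcal B)$, and (5) completes the proof. ∎

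### 4.3 Graph Recovery and Sample Complexity

**The width.** A spin in a cell has total coupling at most $\beta$ within that cell. The cell has at most three neighbors, counting read-out spins, and each contributes at most $\Gamma/W$. As $r\ge2$, the total is at most

$$\beta+\frac{3\Gamma}W\le1+\frac4{9r^2}+\frac1{200r^4}\le1+\epsilon.$$

The exponential factor in (2) involves only the spins appearing in (3). Their coefficients are at most $\alpha$ and sum to at most $\alpha n$. This factor therefore adds at most $\alpha^2n\chi=\frac12$ to the total coupling of each such spin, which is at most $\frac12$ under $\mu$.

Since $N=(n-1)((K+1)W+1)+K$, we have proved our main result.

**Theorem 4.** *Let $\epsilon\in(0,1]$, $\delta\in(0,\frac12]$, and $\ell=\log\frac{p\chi}{\epsilon\delta}$. Algorithm 1 is a converter with $N=O(\chi\epsilon^{-4}\ell^4)$ spins per node. For every $\Theta\in\mathcal C_p(\chi)$, its output is within $\delta$ of an Ising model $Q_\Theta$ with the following properties:*

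1. *It lies over $G$, has no external field, and has width at most $1+\epsilon$.*
2. *Each block has $O(\chi\ell/\epsilon)$ ports.*
3. *Any two distinct read-out spins, in blocks $i$ and $j$, have coupling $-\alpha^2\theta_{ij}$, where $\alpha^2\asymp\epsilon/(\chi^2\ell)$.*

The couplings shrink only logarithmically as $\delta\to0$. We can therefore make $\delta$ much smaller than the reciprocal of the sample size.

**Corollary 5.** *Suppose that an algorithm, given $m$ samples from any zero-field Ising model of width at most $1+\epsilon$ on $pN$ spins, estimates all couplings to within $\alpha^2\kappa/3$ with probability at least $1-\delta_0$. Then running it on $m$ converted Gaussian samples recovers $G$ with probability at least $1-\delta_0-m\delta$.*

*Proof.* The converted samples are within $m\delta$ of $Q_\Theta^{\otimes m}$. Fix one read-out spin in each block, and threshold the absolute estimated couplings between these spins at $\alpha^2\kappa/2$. ∎

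For example, Klivans and Meka [2017, Theorem 5.2] estimate the couplings of an $M$-spin model of constant width to within $\eta$ from $O(\eta^{-4}\log\frac M{\eta\delta_0})$ samples. Taking $\epsilon=1$ and $\delta=(\kappa\delta_0/(2p\chi))^C$, their unmodified algorithm recovers $G$ with probability at least $1-2\delta_0$ from

$$m=O\Big(\frac{\chi^8}{\kappa^4}\log^5\frac{p\chi}{\kappa\delta_0}\Big)$$

samples. This has the same dependence on $\kappa$ as the bound of Chaturvedi and Scarlett [2020], with larger exponents in the other parameters. The reduction does not improve on direct methods, but it applies to every Ising learner, and it shows how an exponential dependence on the width becomes a polynomial one.

**Runtime.** The cell averages and read-out spins form a forest-structured model with at most $W+1$ states per variable. Step 2 can thus be carried out by dynamic programming, keeping track of the number of positive read-out spins in each subtree. One sample is converted in $p\cdot\mathrm{poly}(N)$ arithmetic operations, and the conversion is online.

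## 5 Impossibility Results

### 5.1 The Width and the Number of Ports

A converter that ignores its input trivially produces an Ising model, so a lower bound must account for how much dependence is retained. Let $Y,Y'$ be the outputs on two standard normal variables with correlation $\frac12$, and define

$$\gamma=\max_{|g|,|g'|\le1}\operatorname{Cov}(g(Y),g'(Y')).$$

Algorithm 1 preserves the sign of its input, so it has $\gamma\ge\frac2\pi\arcsin\frac12=\frac13$.

**Theorem 6.** *Let $p\ge3$ and $\delta\in(0,\frac12]$, and consider any converter with $\gamma>0$. Suppose that for every model in $\mathcal C_p(10)$ with $\kappa\ge\frac16$, the output is within $\delta$ of an Ising model lying over $G$.*

*(a) One of these Ising models has a block with at least $\frac14\log_2\frac p\delta-\frac32\log_2\frac1\gamma-C$ ports.*

*(b) If all of these Ising models have width at most $1$, then $N\ge c\gamma^4p^{1/27}$.*

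*Proof.* The Markov property forces the ports to determine a smooth function of the input, which gives (a). It also forces the output to retain long-range correlations on trees, which small blocks of width $1$ cannot support. See Appendix B. ∎

For fixed $\chi\ge10$ and $\epsilon$, the $O(\log\frac p\delta)$ ports of Theorem 4 are therefore optimal in order. Moreover, the required block size jumps from polylogarithmic to polynomial when $1+\epsilon$ is replaced by $1$.

### 5.2 The Reverse Direction

For $p\ge6$, define a law $P^\star$ on $\{\pm1\}^p$ as follows. All coordinates other than $z_4,z_5$ are independent and uniform. Given them, $z_4$ and $z_5$ are independent with mean $\tanh(s/4)$, where $s=z_1+z_2+z_3$.

Since $\log\cosh(s/4)$ is an affine function of $s^2\in\{1,9\}$, this is a zero-field Ising model. Its width is $\frac34$, and its edges are all pairs in $\{1,\dots,5\}$ except $\{4,5\}$.

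Arrange $k$ samples into columns $Z_1,\dots,Z_p\in\{\pm1\}^k$, and consider a random map from these to $(Y_1,\dots,Y_p)\in(\mathbb R^N)^p$. We call it *node-wise* if it applies one random map independently to each column. We call it *symmetric* if permuting the columns permutes the output, in law. A symmetric map may inspect the entire data set.

**Theorem 7.** *Let $\delta\in(0,\frac12]$, and suppose that either*

*(i) the map is node-wise, with $k$ and $N$ arbitrary; or*

*(ii) the map is symmetric, $k\le\frac1{10}\log_2p$, and $\delta\ge p^{-1/4}$.*

*Suppose that its output under $P^\star$ is within $\delta$ of a jointly Gaussian $(\tilde Y_1,\dots,\tilde Y_p)$ that has the global Markov property for the graph of $P^\star$. Then every linear function of $\tilde Y_4$ has correlation at most $C\sqrt{\delta\log(1/\delta)}$ with every linear function of $(\tilde Y_1,\tilde Y_2,\tilde Y_3)$.*

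*Proof.* Gaussian conditional means are additive over the neighbors, whereas no function of $Z_4$ has a non-constant additive conditional mean. See Appendix C. ∎

Thus an accurate conversion erases all the edges at node $4$. The restriction on $k$ in (ii) is necessary up to a constant factor: with $C\log p$ samples, one can learn the graph and then sample from a Gaussian model on it.

## 6 Conclusion

Under the assumptions of Chaturvedi and Scarlett [2020], Gaussian model selection is a special case of Ising model selection at any width above $1$. One sample suffices for the conversion. In the reverse direction, node-wise conversion is impossible, and symmetric conversion needs the same order of samples as learning.

Several quantitative questions remain open. The optimal total block size lies between orders $\log\frac p\delta$ and $\log^4\frac p\delta$, and we have not determined its optimal dependence on $\chi$ or $\epsilon$. It would also be of interest to study reverse conversions that use the node labels.

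# Supplementary Material

## A Proof of Lemma 1 (Law of the Read-Out Spins)

Let $y_*=1/r$ and $w=(2\Gamma)^{-1/2}=y_*/(2\sqrt K)$, and set $I=[y_*-w,y_*+w]\subseteq[y_*/2,3y_*/2]$.

**Each cell has its average in $\pm I$.** The average of an isolated cell has law $\pi(y)\propto\binom W{W(1+y)/2}e^{\beta Wy^2/2}$. By the entropy bounds on binomial coefficients, this weight lies between $(W+1)^{-1}$ and $1$ times $2^We^{-WF(y^2)}$, where

$$F(x)=\sum_{j\ge1}\frac{x^j}{2j(2j-1)}-\frac{\beta x}2.$$

We have $F'(y_*^2)=0$ by the choice of $\beta$, and $F''\ge\frac16$. For $|y|\notin I$, it follows that

$$F(y^2)-F(y_*^2)\ge\frac{(y^2-y_*^2)^2}{12}\ge\frac{y_*^2w^2}{12}=\frac{25Kr^2}W.$$

The value $y_*$ is attainable because $2r$ divides $W$. Comparing with $\pi(y_*)$ gives $\pi(|y|\notin I)\le(W+1)^2e^{-25Kr^2}$.

Under $\mu$, conditioning on all spins outside a cell tilts $\pi$ by $e^{hy}$ for some $|h|\le3\Gamma$. This multiplies probabilities by at most $e^{6\Gamma}=e^{12Kr^2}$. Since $Kr^2\ge4$ and $W\le1200(Kr^2)^3$, each cell satisfies

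$$\mu(|y|\notin I)\le(W+1)^2e^{-13Kr^2}\le e^{-K}.$$

**Linked cells agree in sign.** A comb is a tree of cells. Flipping all of its spins on one side of a link changes only the factor of that link. If the two averages lie in $\pm I$ and have opposite signs, the flip multiplies the weight by at least $e^{2\Gamma(y_*/2)^2}=e^K$. Such a disagreement therefore has probability at most $e^{-K}$.

Let $\mathcal E$ be the event that each comb has all of its averages in $I$, or all in $-I$. A union bound over cells and links gives

$$\mu(\mathcal E^c)\le2n(K+1)e^{-K}\le4n2^{-K}.$$

Given $\mathcal E$, the combs remain independent, and their signs are uniform by symmetry.

**The teeth forget the spine.** Condition on $\mathcal E$ and on all spine averages, so that the teeth are independent. Consider a tooth of a positive comb; negative combs are the mirror image. Let $y_0\in I$ be the average of its spine cell.

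The averages $y_1,\dots,y_K$ along the tooth form a Markov chain with

$$\mathbb P(y_t=y\mid y_{t-1}=x)\propto\pi_t(y)e^{\Gamma xy}.$$

The weights $\pi_t$ are supported on $I$, do not depend on $x$, and are the same for every such tooth. This formula makes sense for all real $x\in I$.

Define $f_K(x)=\tanh(x/2)$ and $f_{t-1}(x)=\mathbb E[f_t(y_t)\mid y_{t-1}=x]$, so that the read-out spin has mean $f_0(y_0)$. A variable supported on $I$ has variance at most $w^2$, and hence

$$|f_{t-1}'(x)|=\Gamma\,\big|\operatorname{Cov}(f_t(y_t),y_t\mid y_{t-1}=x)\big|\le\Gamma w^2\operatorname{Lip}(f_t)=\tfrac12\operatorname{Lip}(f_t).$$

With $u=f_0(y_*)$, we conclude that $|f_0(y_0)-u|\le2^{-K}$. As $u$ is an average of values of $f_K$ on $I$,

$$\frac{\sqrt\epsilon}{15}\le\tanh\frac{y_*}4\le u\le\tanh\frac{3y_*}4\le\frac38.$$

Replacing each conditional mean by $\pm u$ costs at most $n2^{-K}$ in total variation. Adding $\mu(\mathcal E^c)$ proves the lemma. ∎

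## B Proof of Theorem 6 (Lower Bounds for Converters)

We use Gaussian Markov forests with unit variances, edge correlations $\frac12$, and degrees $d_i\le9$. These have $\theta_{ii}=1+d_i/3$ and $\theta_{ij}=-\frac23$ on edges, so they belong to $\mathcal C_p(10)$ and have $\kappa\ge\frac16$.

**Passing to one component.** Suppose that the forest consists of $M$ copies of a tree, along with isolated nodes. Both the output law and the Ising model factor over the components.

Their Hellinger affinity is at least $1-\delta$ and is multiplicative, so on some copy it is at least $(1-\delta)^{1/M}\ge1-2\delta/M$. Two laws with affinity $a$ are within $\sqrt{1-a^2}$ of each other. On that copy, the distance is thus at most $2\sqrt{\delta/M}$.

**A consequence of the Markov property.** Apply this to $\lfloor p/3\rfloor$ paths on three nodes. We obtain a path $1$–$2$–$3$ whose output $(Y_1,Y_2,Y_3)$ is within $\delta_1=2\sqrt{\delta/\lfloor p/3\rfloor}$ of an Ising model $Q$. Let $V$ be the values of the ports of block $2$. Under $Q$, blocks $1$ and $3$ are independent given $V$.

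For $|g|\le1$, define $a(V)=\mathbb E_Q[g(Y_1)\mid V]$ and $\psi(x)=\mathbb E[g(Y_1)\mid X_2=x]$. The product $(g(Y_1)-a(V))(g(Y_3)-a(V))$ is bounded by $4$ and has mean zero under $Q$. Under the true law, the three blocks are independent given $X_2$. Comparing the two means gives

$$\mathbb E\big[(\psi(X_2)-a(V))^2\big]\le8\delta_1. \tag{6}$$

Below, we write $(X,Y)$ for $(X_2,Y_2)$.

**Part (a).** Choose $g$ attaining $\gamma$, so that $\mathbb E|\psi(X)-\mathbb E\psi(X)|\ge\gamma$. We can write $\psi(x)=\mathbb Ef(x/2+\sqrt3Z/2)$ with $|f|\le1$ and $Z\sim\mathcal N(0,1)$. Gaussian integration by parts then gives $|\psi'|\le\mathbb E|Z|/\sqrt3\le\frac12$.

If block $2$ has $b$ ports, then $a(V)$ takes values in a set $\mathcal V$ of size at most $q=2^b$. For $t>0$, let

$$\phi(y)=\int_0^y\mathbf 1\{\operatorname{dist}(s,\mathcal V)\ge t\}\,ds,$$

so that $|\phi(y)-y|\le2qt$.

The Gaussian $L^1$ Poincaré inequality [Pisier, 1986] states that $\mathbb E|F(X)-\mathbb EF(X)|\le\sqrt{\pi/2}\,\mathbb E|F'(X)|$ for Lipschitz $F$. Applying it to $\phi\circ\psi$ and using (6), we obtain

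$$\gamma\le4qt+\mathbb P\big(\operatorname{dist}(\psi(X),\mathcal V)\ge t\big)\le4qt+8\delta_1/t^2.$$

Taking $t=\gamma/(8q)$ gives $q^2\ge\gamma^3/(1024\,\delta_1)$, which proves (a).

**Part (b): the output retains a quadratic component.** We work in $L^2(X,Y)$. Let $H_D$ be the orthonormal Hermite polynomials in $X$, let $\Pi=\mathbb E[\,\cdot\mid Y]$, and define

$$Tf=\sum_{D\ge0}2^{-D}\langle f,H_D\rangle H_D.$$

Mehler's formula gives $\psi=Tg$. Hence (6) implies that $\|Tg-\Pi Tg\|_2\le\sqrt{8\delta_1}\,\|g\|_\infty$ for every function $g$ of $Y$. Since $\frac12\le\frac1{\sqrt3}$, hypercontractivity [Nelson, 1973] gives $\|Tf\|_4\le\|f\|_2$.

Now let $g$ be a unit eigenfunction of $\Pi T\Pi$ with the largest eigenvalue $\varrho$ among centered functions of $Y$. Then $\varrho\ge\gamma$, and $\|g\|_4=\|\Pi Tg\|_4/\varrho\le1/\gamma$.

Let $g_B$ be $g$ clipped to $[-B,B]$. As $|g-g_B|\le g^2/B$, we have $\|g-g_B\|_2\le1/(\gamma^2B)$. With $B=\gamma^{-1}\delta_1^{-1/4}$, it follows that

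$$\|Tg-\varrho g\|_2=\|Tg-\Pi Tg\|_2\le\frac1{\gamma^2B}+B\sqrt{8\delta_1}\le\frac{4\delta_1^{1/4}}\gamma.$$

The interval $(2\varrho/3,4\varrho/3)$ contains at most one eigenvalue of $T$. The spectral component of $g$ outside this interval has norm at most $\eta=12\delta_1^{1/4}/\gamma^2$.

If $\eta>\gamma/20$, then $\gamma^4=O(p^{-1/6})$ and (b) is trivial. Otherwise, there are $D$ and $c_0$ such that

$$\|g-c_0H_D\|_2\le\gamma/20,\qquad \tfrac34\le c_0^2\le1,\qquad 2^{-D}\ge2\gamma/3.$$

Here $D\ge1$ because $g$ is centered.

We have $\|H_D\|_4=2^D\|TH_D\|_4\le3/(2\gamma)$, as well as $\|H_2\|_4\le2$ and $\mathbb E[H_D^2H_2]=\sqrt2D$. Taking $B=20\gamma^{-3}$ now, Hölder's inequality gives

$$\big|\mathbb E[(g_B^2-c_0^2H_D^2)H_2]\big|\le\|g_B-c_0H_D\|_2\,\|g_B+c_0H_D\|_4\,\|H_2\|_4\le\frac\gamma{10}\cdot\frac5{2\gamma}\cdot2=\frac12.$$

Hence $\mathbb E[g_B^2H_2]\ge\frac34\sqrt2-\frac12\ge\frac12$. The function $F=g_B^2/B^2$ of $Y$ therefore takes values in $[0,1]$ and satisfies $\langle F,H_2\rangle\ge\gamma^6/800$.

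**Part (b): comparing correlations on a tree.** We may assume that $p\ge512$. Take the complete $8$-ary tree of depth $t$, where $8^t\le p^{1/3}<8^{t+1}$. Using $\lfloor p^{2/3}/2\rfloor$ copies, we find one whose output is within $O(p^{-1/3})$ of an Ising model $Q$ of width at most $1$.

The input at the root $o$ has correlation $2^{-t}$ with the input at each leaf. By Mehler's formula,

$$\sum_{\text{leaves }j}\operatorname{Cov}(F(Y_o),F(Y_j))=8^t\sum_{D\ge1}2^{-Dt}\langle F,H_D\rangle^2\ge c\gamma^{12}p^{1/9}. \tag{7}$$

Passing to $Q$ changes this sum by $O(8^tp^{-1/3})=O(1)$.

Under $Q$, each spin has at most $10N$ neighbors. The Dobrushin influence of $b$ on $a$ is at most $\mathsf C_{ab}=\tanh|J_{ab}|$. By concavity, the row sums of $\mathsf C$ are at most

$$10N\tanh\frac1{10N}\le1-\frac1{400N^2}.$$

When the row sums are below $1$, the estimate of Föllmer [1982] states that

$$|\operatorname{Cov}_Q(f,f')|\le\frac14\sum_{a,b}\operatorname{osc}_a(f)\,\Big(\sum_{j\ge0}\mathsf C^j\Big)_{ab}\operatorname{osc}_b(f'),$$

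where $\operatorname{osc}_a$ is the largest change caused by flipping spin $a$. Under $Q$, the sum in (7) is thus at most $\frac14\cdot N\cdot400N^2$. We conclude that $100N^3+O(1)\ge c\gamma^{12}p^{1/9}$, which proves (b). ∎

## C Proof of Theorem 7 (No Reverse Conversion)

**Reduction to a shared random map.** We claim that $(Y_1,\dots,Y_6)$ is within $18\delta$ of a law of the following form: draw a random map $\mathsf W$ independently of the data, and apply it independently to $Z_1,\dots,Z_6$. In case (i), this is immediate.

In case (ii), we follow the sampling argument of Diaconis and Freedman [1980]. Suppose first that all columns are independent and uniform. The pairs $(Z_i,Y_i)$ are then exchangeable, so the first six are within $15/p$ of six draws with replacement from the list of all pairs.

Let $\mathsf W(\cdot\mid z)$ be the empirical law of the outputs at the nodes with column $z$, chosen arbitrarily if there are none. The empirical law of the columns is at expected distance at most $\frac12\sqrt{2^k/p}$ from uniform. Hence the first six pairs are within $18\sqrt{2^k/p}$ of six fresh uniform columns paired with their images under $\mathsf W$.

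To pass to $P^\star$, multiply both laws by the likelihood ratio. This is a function of $Z_1,\dots,Z_5$ bounded by $4^k$. The distance becomes at most $18\cdot2^{5k/2}p^{-1/2}\le18\delta$, as claimed.

From now on, $Y=(Y_1,\dots,Y_6)$ has this form, and is within $\delta'=19\delta$ of $\tilde Y=(\tilde Y_1,\dots,\tilde Y_6)$. We may assume that $\delta'$ is below a small absolute constant, since the theorem is otherwise trivial.

**Conditional means are far from additive.** Write

$$\tanh\frac{z_1+z_2+z_3}4=a(z_1+z_2+z_3)+bz_1z_2z_3,$$

where $b=\frac14(\tanh\frac34-3\tanh\frac14)\ne0$.

For a bounded function $f$, let $\Psi=\mathbb E[f(Y_4)\mid Z_1,Z_2,Z_3,\mathsf W]$. Given $\mathsf W$, expand $\mathbb E[f(Y_4)\mid Z_4,\mathsf W]$ in the Fourier basis of $\{\pm1\}^k$, with coefficients $\hat f(A)$. Then

$$\Psi=\sum_{A\subseteq[k]}\hat f(A)\prod_{t\in A}\big(a(Z_1^t+Z_2^t+Z_3^t)+bZ_1^tZ_2^tZ_3^t\big).$$

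The columns $Z_1,Z_2,Z_3$ are independent and uniform, and different sets $A$ contribute disjoint sets of characters. For $A\ne\emptyset$, the characters that involve only one column carry a fraction

$$\frac{3a^{2|A|}}{(3a^2+b^2)^{|A|}}\le\frac{3a^2}{3a^2+b^2}<1$$

of the squared norm of that term. Consequently, for every $\Phi$ of the form $\sum_{j=1}^3\Phi_j(Z_j,\mathsf W)$,

$$\mathbb E[\operatorname{Var}(\Psi\mid\mathsf W)]\le C\,\mathbb E[(\Psi-\Phi)^2]. \tag{8}$$

**Comparison with the Gaussian law.** Let a bar denote clipping at $\pm8\sqrt{\log(1/\delta')}$, and put $\eta=\delta'\log(1/\delta')$. If $U,U'$ are affine functions whose second moments under $\tilde Y$ are at most $4$, then Gaussian tails and the total variation bound give

$$\mathbb E[\bar U(Y)\bar U'(Y)]=\mathbb E[U(\tilde Y)U'(\tilde Y)]+O(\eta). \tag{9}$$

Let $g$ be affine with $g(\tilde Y_4)\sim\mathcal N(0,1)$. Write

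$$L=\mathbb E[g(\tilde Y_4)\mid\tilde Y_1,\tilde Y_2,\tilde Y_3]=\sum_{j=1}^3L_j(\tilde Y_j),$$

with each $L_j$ affine and centered. It suffices to show that $v=\mathbb E[L^2]$ is $O(\eta)$.

We first check the second moments needed for (9).

- The variables $Y_4,Y_5,Y_6$ have the same law. Hence $g(\tilde Y_5)$ and $g(\tilde Y_6)$ are Gaussians within $2\delta'$ of $\mathcal N(0,1)$, and their second moments are at most $4$.
- For distinct $i,j\le3$, the pair $(Y_i,Y_j)$ has the law of $(Y_i,Y_6)$. Hence $(\tilde Y_i,\tilde Y_j)$ is within $2\delta'$ of an independent pair. By the arcsine formula for the covariance of signs, any two non-zero terms $L_j(\tilde Y_j)$ have absolute correlation at most $\frac14$. It follows that $\sum_j\mathbb E[L_j(\tilde Y_j)^2]\le2v\le2$.

Now take $f=\bar g$ in the definition of $\Psi$, and let $H=\sum_{j=1}^3\bar L_j(Y_j)$. Given $(Z_1,Z_2,Z_3,\mathsf W)$, the variables $Y_1,\dots,Y_5$ are independent, and $Y_4,Y_5$ have the same law. By (9),

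$$\mathbb E[H^2]=v+O(\eta),\qquad \mathbb E[H\Psi]=\mathbb E[H\bar g(Y_5)]=\mathbb E[H\bar g(Y_4)]=v+O(\eta).$$

The Markov property of $\tilde Y$ gives $\mathbb E[g(\tilde Y_4)g(\tilde Y_5)]=\mathbb E[L\,g(\tilde Y_5)]$. Applying (9) to both sides, we obtain

$$\mathbb E[\Psi^2]=\mathbb E[\bar g(Y_4)\bar g(Y_5)]=\mathbb E[H\bar g(Y_5)]+O(\eta)=v+O(\eta).$$

These three estimates yield $\mathbb E[(\Psi-H)^2]=O(\eta)$. By Jensen's inequality, the same holds with $H$ replaced by $\Phi=\mathbb E[H\mid Z_1,Z_2,Z_3,\mathsf W]$. This $\Phi$ is additive, so (8) gives $\mathbb E[\operatorname{Var}(\Psi\mid\mathsf W)]=O(\eta)$.

Finally, $Z_4$ and $Z_6$ are independent and uniform, and $\tilde Y_6$ is independent of $\tilde Y_4$. Hence, by (9),

$$\mathbb E\big[\mathbb E[\Psi\mid\mathsf W]^2\big]=\mathbb E[\bar g(Y_4)\bar g(Y_6)]=O(\eta).$$

Adding the last two bounds gives $\mathbb E[\Psi^2]=O(\eta)$, and therefore $v=O(\eta)$. ∎
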